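# Persistence of miscalibration for Transductive Confidence Machine with limited feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly feedback corrects a randomised Transductive Confidence Machine (smoothed full conformal predictor) on i.i.d. data, when nothing is assumed about its scores. Let $\delta$ be the significance level, let $\delta<a<1$, and let $C(a)$ be the Chernoff information between the Bernoulli distributions with parameters $\delta$ and $a$. The worst-case probability that the conditional error probability is at least $a$ for $K$ consecutive training sets is shown to be $K^{-3/2}\exp(-KC(a))$, to within factors depending only on $\delta$ and $a$. The lower bound comes from empirical risk minimisation over exponentially many independent features.

We deduce the exact worst-case large-deviation exponent of the error frequency, per label, in two cases: sparse and evenly spread feedback, where it is $C(a)$, and periodic feedback without delay. If the feedback times grow at least geometrically, with non-decreasing gaps, calibration may fail. The longest spell of error frequency at least $a$ among the first $K$ feedback times is then almost surely at most $(1+o(1))\ln K/C(a)$, and this constant is the best possible.

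## Contents

1. Introduction
2. On-line randomised TCM
3. Restricted TCM and main results
4. Proof that long runs are improbable
5. Proof that the bound is attained
6. Proof that the exponents are exact
7. Proof that $1/C(a)$ is the best constant for the longest spell

## 1 Introduction

A randomised Transductive Confidence Machine (rTCM) predicts the label of each new object by a set of labels. If the data is i.i.d. and each label is disclosed at once, its errors are independent and have a prescribed probability $\delta$ [12].

Nouretdinov and Vovk [9] considered a teacher who discloses labels only at steps $n_1<n_2<\cdots$. They proved that the error frequency of every rTCM tends to $\delta$ in probability if and only if $n_k/n_{k-1}\to1$. We study how far the two halves of this criterion can be strengthened. When it holds, how much confidence does each label buy? When it fails, for how many labels can the machine remain miscalibrated?

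Both questions concern $d_k$, the conditional probability of error given the first $k-1$ labelled examples. A single $d_k$ is well understood. The parity example of [9] shows that it need not be near $\delta$, and Bian and Barber [2] showed that it can be near $1$ with probability near $\delta$. Concentration is known for inductive machines [13] and under stability assumptions [7, 8].

Less is known about the sequence $(d_k)$ for an arbitrary rTCM. Sufficient conditions for almost sure calibration are given in [11] and [14, Chapter 4]. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] combine forward and reverse martingales to bound, up to a constant factor, the risk of a symmetric learner averaged over sample sizes. We know of no earlier construction that matches the exponent of a bound of this kind.

We show that the governing quantity is the Chernoff information $C(a)$. Suppose $d_k=a$ for $K$ consecutive values of $k$. The errors on the corresponding labelled examples ought to have frequency $a$, and by [12] they also ought to have frequency $\delta$. The least improbable compromise is the frequency $b$ whose Kullback–Leibler divergences from $\delta$ and from $a$ are equal, and their common value is $C(a)$. This gives an upper bound, by an exponential form of the argument used in [9] and [1].

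Our main result is that a machine, which sees its training examples only as a multiset, can realise this compromise. It is enough to choose the feature that best fits the labels. We also sharpen the upper bound so that the two agree to within a constant factor.

For illustration, take $\delta=5\%$ and $a=10\%$. In the parity example, extending a run of $d_k\approx a$ by one label halves its probability. In our example a long run loses a factor of only about $\exp(-C(a))\approx0.995$ per label.

The construction is in the spirit of Shannon's random codes, and of the competing particle systems studied in [10]. The random walk estimates in Lemmas 2 and 3 are of a standard kind, familiar from branching processes in a random environment [5]; we include their proofs.

## 2 On-line randomised TCM

Fix a significance level $\delta\in(0,1)$. The *examples* $z_i=(x_i,y_i)$ are drawn independently from a distribution $P$ on a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. The random numbers $\theta_i$ are uniform on $[0,1]$, and independent of the examples and of each other.

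An rTCM is specified by an *alpha function*. This is a measurable map $f(\zeta_1,\dots,\zeta_k)=(\alpha_1,\dots,\alpha_k)\in\mathbb R^k$, defined for all $k$, such that permuting the arguments permutes the scores $\alpha_i$ accordingly. Given training examples $\zeta_1,\dots,\zeta_{k-1}$, an object $x$ and a random number $\theta$, the machine outputs the set of labels $y$ for which the scores $f(\zeta_1,\dots,\zeta_{k-1},(x,y))$ satisfy

$$\#\{i:\alpha_i>\alpha_k\}+\theta\,\#\{i:\alpha_i=\alpha_k\}>k\delta. \tag{1}$$

It *errs* if the true label is left out. We use the following result of Vovk [12].

**Fact.** *If at each step $k$ the machine predicts $y_k$ from $z_1,\dots,z_{k-1},x_k,\theta_k$, its error indicators are independent Bernoulli$(\delta)$ variables.*

All our lower bounds come from one family of machines. Let $\mathbf Y=\{0,1\}$ and $\mathbf X=\{0,1\}^{\mathbb N}$. Feature $j$ makes a *mistake* on $(x,y)$ if the $j$th coordinate of $x$ differs from $y$. Let $P_a$ be the distribution under which $y$ is a fair bit and each feature makes a mistake with probability $a$, independently of $y$ and of the other features.

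A *best-feature rTCM* is specified by finite non-empty sets $J_1,J_2,\ldots\subset\mathbb N$. Given $\zeta_1,\dots,\zeta_k$, it selects the feature in $J_k$ with the fewest mistakes, breaking ties by the smallest index. It sets $\alpha_i=1$ if that feature makes a mistake on $\zeta_i$, and $\alpha_i=0$ otherwise.

## 3 Restricted TCM and main results

As in [9], a *teaching schedule* is an injection $\mathcal L:\{n_1<n_2<\cdots\}\to\mathbb N$ with $\mathcal L(n)\le n$. It is fixed in advance. The example $z'_k:=z_{\mathcal L(n_k)}$ becomes available for training after step $n_k$. Put $n_0=0$ and call $w_k:=n_k-n_{k-1}$ the *gaps*.

For $n_{k-1}<n\le n_k$, the *restricted rTCM* predicts $y_n$ from $z'_1,\dots,z'_{k-1},x_n,\theta_n$. We write $e_n$ for its error indicator and

$$\varphi_K:=\frac{e_1+\dots+e_{n_K}}{n_K}$$

for its error frequency at the $K$th feedback time.

Let $d_k$ be the probability that the machine trained on $z'_1,\dots,z'_{k-1}$ errs on a fresh example with a fresh random number. It is a function of $z'_1,\dots,z'_{k-1}$. The $z'_k$ are i.i.d., so the law of $(d_k)$ does not depend on the schedule.

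Write $D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. For $\delta<a<1$ set

$$\Delta:=\ln\frac{a(1-\delta)}{\delta(1-a)},\qquad b=b(a):=\frac1\Delta\ln\frac{1-\delta}{1-a}.$$

Then $b$ is the only solution of $D(b\|\delta)=D(b\|a)$, and $\delta<b<a$. The *Chernoff information* [3] is

$$C(a):=D(b\|\delta)=D(b\|a).$$

With $b(\delta):=\delta$ and $C(\delta):=0$, both functions are continuous and strictly increasing on $[\delta,1)$, and $b(a)\to1$ as $a\to1$.

**Theorem 1** *Let $\delta<a<1$. There are constants $c_1,c_2>0$, depending only on $\delta$ and $a$, with the following properties.*

- *For every rTCM, every $P$, and all $m\ge0$ and $K\ge1$,*
$$\mathbb P\{d_{m+1}\ge a,\dots,d_{m+K}\ge a\}\le c_2K^{-3/2}\exp(-KC(a)).$$
- *For every $m\ge9/\delta^2$ there is $M$ such that the best-feature rTCM with all $J_k=\{1,\dots,M\}$ satisfies, under $P_a$ and for all $1\le K\le3\sqrt m$,*
$$\mathbb P\{d_{m+1}\ge a,\dots,d_{m+K}\ge a\}\ge c_1K^{-3/2}\exp(-KC(a)).$$

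The number of features is large: the proof gives $\ln M=mD(\delta\|a)+O(\sqrt m)$.

Next we turn to the error frequency. The *guaranteed exponent* of a schedule is

$$I(\mathcal L,a):=\inf\ \liminf_{K\to\infty}\left(-\frac1K\ln\mathbb P\{\varphi_K\ge a\}\right),$$

where the infimum is over all example spaces, alpha functions and distributions $P$. None of these may depend on $K$.

**Theorem 2** *Let $\delta<a<1$.*

- *If $n_k/k\to\infty$, then $I(\mathcal L,a)\le C(a)$. If in addition the feedback is evenly spread, in the sense that*
$$\sum_{k=1}^K\left|w_k-\frac{n_K}K\right|=o(n_K), \tag{2}$$
*then $I(\mathcal L,a)=C(a)$. The delays may be arbitrary.*
- *If $n_k=wk$ for an integer $w\ge1$ and $\mathcal L(n_k)=n_k$ for all $k$, then $I(\mathcal L,a)$ equals*
$$I_w(a):=\inf\bigl\{C(r)+(w-1)D(c\|r):\ \delta<r\le c<1,\ \ b(r)+(w-1)c\ge wa\bigr\}.$$

The schedule $n_k=k+\lfloor k\ln k\rfloor$, for example, satisfies both conditions of the first part. In the second part, $I_1(a)=D(a\|\delta)$ is the binomial exponent, and $I_w(a)\to C(a)$ as $w\to\infty$. For $\delta=5\%$ and $a=10\%$ these two values are about $0.0207$ and $0.00465$.

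The last result concerns schedules that violate the criterion of [9], such as $n_k=2^k$. A *spell* is a set of consecutive indices $k$ with $\varphi_k\ge a$. Let $R_K$ be the length of the longest spell in $\{1,\dots,K\}$.

**Theorem 3** *Let $\delta<a<1$. Suppose that $\liminf n_k/n_{k-1}>1$ and that the gaps are non-decreasing from some $k$ on. The delays may be arbitrary.*

- *For every rTCM and every $P$, almost surely $\limsup_{K\to\infty}R_K/\ln K\le1/C(a)$.*
- *For every $\gamma<1/C(a)$ there are a best-feature rTCM and a distribution $P$ such that almost surely $\liminf_{K\to\infty}R_K/\ln K\ge\gamma$.*

Thus, within this class of schedules, the worst-case length of a spell, counted in labels, does not depend to first order on how fast $n_k$ grows. For $\delta=5\%$ and $a=10\%$ the constant is about $215$.

## 4 Proof that long runs are improbable

We use the *ghost rTCM* of [11, 9]. It has the same alpha function and runs with full feedback on $z'_1,z'_2,\dots$, using random numbers $\theta'_1,\theta'_2,\dots$. By the Fact, its errors $e'_k$ are independent Bernoulli$(\delta)$ variables. At the same time,

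$$\mathbb P\{e'_k=1\mid z'_1,\theta'_1,\dots,z'_{k-1},\theta'_{k-1}\}=d_k. \tag{3}$$

Let $\bar e$ and $\bar d$ be the averages of $e'_k$ and $d_k$ over $k=m+1,\dots,m+K$.

**Lemma 1** *If $0<\beta<r<1$, then $\mathbb P\{\bar e\le\beta,\ \bar d\ge r\}\le\exp(-KD(\beta\|r))$.*

**Proof** Put $u=\frac{\beta(1-r)}{r(1-\beta)}\in(0,1)$. By (3), the product

$$\prod_{k=m+1}^{m+K}\frac{u^{e'_k}}{1-(1-u)d_k}$$

has mean $1$. On the event in question, the inequality between the arithmetic and geometric means shows that the product is at least

$$\left(\frac{u^\beta}{1-(1-u)r}\right)^K=\exp(KD(\beta\|r)).$$

Now apply Markov's inequality. ∎

**Corollary 1** *If $\delta<r<1$, then $\mathbb P\{\bar d\ge r\text{ or }\bar e\ge b(r)\}\le2\exp(-KC(r))$.*

**Proof** Chernoff's bound gives $\mathbb P\{\bar e\ge b(r)\}\le\exp(-KD(b(r)\|\delta))$. The rest of the event is covered by Lemma 1 with $\beta=b(r)$. ∎

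The factor $K^{-3/2}$ needs a finer argument. Until the end of §5 we write $C=C(a)$ and $b=b(a)$. All constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $\delta$ and $a$.

Let $B_p(n,i)=\binom nip^i(1-p)^{n-i}$. For fixed $p\in(0,1)$, $n\ge1$ and $0\le i\le n$, Stirling's formula gives

$$B_p(n,i)=O(n^{-1/2}),\qquad\text{and}\qquad B_p(n,i)\asymp n^{-1/2}\ \text{ if }|i-pn|\le4\sqrt n. \tag{4}$$

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(a)$ variables and $\eta_1,\eta_2,\dots$ independent Bernoulli$(\delta)$ variables. Consider the two random walks

$$W_t:=\sum_{i=1}^t(b-\xi_i),\qquad V_t:=\sum_{i=1}^t(\eta_i-b),$$

both of which have negative drift. For $n\ge0$ put

$$p_n:=\mathbb P\{W_0,\dots,W_n\ge0\},\qquad g_n:=\mathbb P\{V_0,\dots,V_n\ge0\},\qquad q_n:=\sum_{t=0}^ng_tp_{n-t},$$

and let $h_n:=(n+1)^{-3/2}\exp(-nC)$. Splitting the following sum at $n/2$ shows that

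$$\sum_{t=0}^nh_th_{n-t}=O(h_n). \tag{5}$$

**Lemma 2** *We have $p_n\asymp g_n\asymp q_n\asymp h_n$.*

**Proof** Let $\kappa=\ln\frac{a(1-b)}{b(1-a)}>0$. Since $C=D(b\|a)$, (4) gives

$$\pi_n:=\exp(nC)\,\mathbb P\{W_n\ge0\}=\sum_{i\le bn}B_b(n,i)\exp(-\kappa(bn-i))\asymp n^{-1/2}.$$

The Sparre Andersen identity [4, §XII.7], which holds for any random walk with i.i.d. steps, is the equality of power series

$$\sum_{n\ge0}p_nu^n=\exp\left(\sum_{n\ge1}\frac{u^n}n\,\mathbb P\{W_n\ge0\}\right).$$

For $\tilde p_n:=\exp(nC)p_n$, this identity and its derivative give

$$\sum_{n\ge0}\tilde p_n=\exp\left(\sum_{n\ge1}\frac{\pi_n}n\right)<\infty,\qquad n\tilde p_n=\sum_{j=1}^n\pi_j\tilde p_{n-j}.$$

The term $j=n$ yields $\tilde p_n\ge\pi_n/n$, which is the required lower bound.

The last sum is bounded, so $\tilde p_n=O(1/n)$. Hence the terms with $j\le n/2$ contribute $O(1/n)\sum_{j\le n}j^{-1/2}=O(n^{-1/2})$. The terms with $j>n/2$ contribute $O(n^{-1/2})\sum_i\tilde p_i=O(n^{-1/2})$. Therefore $p_n\asymp h_n$.

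The same argument applies to $g_n$. Here we use $C=D(b\|\delta)$, and

$$\exp(nC)\,\mathbb P\{V_n\ge0\}=\sum_{i\ge bn}B_b(n,i)\exp(-\kappa'(i-bn)),\qquad\kappa'=\ln\tfrac{b(1-\delta)}{\delta(1-b)}>0.$$

Finally, $q_n\ge p_n$, and $q_n=O(h_n)$ by (5). ∎

We can now prove the first part of Theorem 1. Let $G$ be the event that $d_{m+1},\dots,d_{m+K}$ are all at least $a$. We realise the variables $\xi_i$ by thinning the ghost errors. Take further independent uniform variables $u_1,\dots,u_K$ and set

$$\xi_i:=\begin{cases}e'_{m+i}\,\mathbf 1\{u_i\le a/d_{m+i}\}&\text{if }d_{m+i}\ge a,\\ \mathbf 1\{u_i\le a\}&\text{otherwise.}\end{cases}$$

By (3), $\xi_i=1$ has conditional probability $a$ given the first $m+i-1$ ghost steps and $u_1,\dots,u_{i-1}$. So for each fixed $t$, the variables $\xi_{t+1},\dots,\xi_K$ are independent Bernoulli$(a)$, and they are independent of $(e'_{m+1},\dots,e'_{m+t})$. On $G$ we have $\xi_i\le e'_{m+i}$ for all $i$.

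Suppose $G$ occurs, and choose $t\in\{0,\dots,K\}$ to minimise $\sum_{i=1}^t(b-e'_{m+i})$. Then

$$\sum_{i=j+1}^t(e'_{m+i}-b)\ge0\quad(0\le j<t),\qquad\sum_{i=t+1}^j(b-\xi_i)\ge0\quad(t<j\le K).$$

For fixed $t$, the first family of inequalities has probability $g_t$, by the Fact and reversal of time. The second is independent of it and has probability $p_{K-t}$. Summing over $t$ gives $\mathbb P(G)\le q_K$, and Lemma 2 completes the proof.

## 5 Proof that the bound is attained

By the definitions of $\Delta$ and $b$,

$$\frac{\delta^i(1-\delta)^{n-i}}{a^i(1-a)^{n-i}}=\exp(\Delta(bn-i)). \tag{6}$$

In particular, $\exp(\Delta W_t)$ is the density of the law of $(\eta_1,\dots,\eta_t)$ with respect to that of $(\xi_1,\dots,\xi_t)$.

The sum in the next lemma will control the chance that the leading feature is overtaken.

**Lemma 3** *There is a constant $A$ such that, for all $K\ge1$,*

$$\mathbb P\left\{\sum_{t=0}^K\exp(-\Delta W_t)\le A\right\}\ge\frac{p_K}2.$$

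**Proof** Let $\mu_n=\min(W_0,\dots,W_n)$. Summing over the possible positions of the minimum, we get

$$\mathbb E\exp(\Delta\mu_n)\le\sum_{t=0}^n\mathbb E\bigl[\exp(\Delta W_t)\mathbf 1\{W_t=\mu_t\}\bigr]\,p_{n-t}.$$

By (6), the expectation on the right is the probability that $\sum_{i=j+1}^t(\eta_i-b)\ge0$ for all $j<t$. This probability is $g_t$. Hence $\mathbb E\exp(\Delta\mu_n)\le q_n$, and for every $v\ge0$,

$$\exp(-\Delta v)\,\mathbb P\{\mu_n\ge-v\}\le q_n.$$

Let $F=\{W_0,\dots,W_K\ge0\}$. Condition on the first $t$ steps and apply the last inequality with $v=W_t$ and $n=K-t$. This gives

$$\mathbb E[\exp(-\Delta W_t)\mathbf 1_F]\le p_tq_{K-t}.$$

By Lemma 2 and (5), the sum of these bounds over $t$ is $O(p_K)$. Since $\mathbb P(F)=p_K$, the conditional mean of $\sum_t\exp(-\Delta W_t)$ given $F$ is bounded by a constant. Take $A$ to be twice that constant and apply Markov's inequality. ∎

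We now prove the second part of Theorem 1. Let the examples follow $P_a$. Fix $m\ge9/\delta^2$ and $1\le K\le3\sqrt m$, and put

$$s:=\lfloor\delta m-3\sqrt m\rfloor\ge0,\qquad\rho:=B_a(m,s).$$

By (4) and (6),

$$\rho\asymp m^{-1/2}\exp(-\Delta(bm-s)). \tag{7}$$

Let $S_j(n)$ be the number of mistakes of feature $j$ on $z'_1,\dots,z'_n$. These processes are independent for different $j$. For $j\le M$, with $M$ to be chosen, let $E_j$ be the event that $S_j(m)=s$ and

$$S_i(m+t)\ge S_j(m+t)+2\qquad\text{for all }i\le M,\ i\ne j,\text{ and }t=0,\dots,K-1.$$

The events $E_j$ are disjoint and equally probable.

First we check that

$$E_j\subseteq\{d_{m+1}\ge a,\dots,d_{m+K}\ge a\}. \tag{8}$$

Suppose $E_j$ occurs. Let $m<k\le m+K$, and append any example $\zeta$ to $z'_1,\dots,z'_{k-1}$. Feature $j$ had a lead of at least two, so it is the one selected. It makes at most $s+K\le k\delta$ mistakes on these $k$ examples. If it makes a mistake on $\zeta$, then $\alpha_k=1$ and the left-hand side of (1) is at most $k\delta$, so the machine errs. A fresh $\zeta$ has this property with probability $a$, which proves (8).

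Next we estimate $\mathbb P(E_1)$. The process $W_t:=bt-(S_1(m+t)-S_1(m))$ is a copy of the walk of §4 and is independent of $S_1(m)$. By Lemma 3, the event

$$S_1(m)=s,\qquad\sum_{t=0}^K\exp(-\Delta W_t)\le A \tag{9}$$

has probability at least $\rho p_K/2$.

Condition on a path of $S_1$ satisfying (9). Fix $i\ne1$ and $t<K$, and put $n=m+t$ and $v=S_1(n)+1$. Then $bn-v=bm-s+W_t-1$. By (6), (4) and (7),

$$\begin{aligned}\mathbb P\{S_i(n)\le v\}&=\sum_{l\le v}B_\delta(n,l)\exp(-\Delta(bn-l))\\&=O(m^{-1/2})\exp(-\Delta(bn-v))\ \le\ c_3\,\rho\exp(-\Delta W_t)\end{aligned}$$

for a constant $c_3$. Summing over $i$ and $t$, the conditional probability that $E_1$ fails is at most $(M-1)c_3A\rho$. Choose

$$M=M(m):=\left\lceil\frac1{2c_3A\rho}\right\rceil,$$

which does not depend on $K$. The conditional probability of failure is then at most $1/2$, and so

$$\mathbb P(E_1\cup\dots\cup E_M)=M\,\mathbb P(E_1)\ge\frac{M\rho p_K}4\ge\frac{p_K}{8c_3A}\ge c_1K^{-3/2}\exp(-KC). \tag{10}$$

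Together with (8), this finishes the proof of Theorem 1. The stated size of $M$ follows from (7) and the identity $\Delta(b-\delta)=D(\delta\|a)$.

The other two theorems need a single machine that works for all large $k$.

**Corollary 2** *Let $9/\delta^2\le m_1<m_2<\cdots$ be integers with $K_i:=m_{i+1}-m_i\le3\sqrt{m_i}$. There is a best-feature rTCM for which, under $P_a$, there are independent events $H_1,H_2,\dots$ such that*

$$\mathbb P(H_i)\ge c_1K_i^{-3/2}\exp(-K_iC(a))$$

*and, on $H_i$, $d_k\ge a$ for all $k$ in the block $(m_i,m_{i+1}]$.*

**Proof** Give the $i$th block its own set of $M(m_i)$ features, these sets being disjoint. Use that set as $J_k$ throughout the block, and choose $J_k$ arbitrarily for $k\le m_1$. Let $H_i$ be the union in (10) for these features, with $m=m_i$ and $K=K_i$. The events $H_i$ are determined by the mistakes of disjoint sets of features, so they are independent. ∎

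**Corollary 3** *There are a best-feature rTCM and an integer $k_0$ such that, under $P_a$, as $K\to\infty$,*

$$\mathbb P\{d_k\ge a\text{ for all }k_0<k\le K\}\ge\exp\bigl(-KC(a)-O(\sqrt K\ln K)\bigr).$$

**Proof** In Corollary 2 let $m_1,m_2,\dots$ be the perfect squares not less than $9/\delta^2$, and let $k_0=m_1$. The interval $(k_0,K]$ is covered by $O(\sqrt K)$ blocks of total length at most $K+O(\sqrt K)$. Multiply the bounds for the corresponding events $H_i$. ∎

## 6 Proof that the exponents are exact

Let $n_{k-1}<n\le n_k$. The examples $z'_1,\dots,z'_{k-1}$ are among $z_1,\dots,z_{n-1}$, so $d_k$ is the conditional mean of $e_n$ given $z_1,\theta_1,\dots,z_{n-1},\theta_{n-1}$. Put

$$\psi_K:=\frac1{n_K}\sum_{k=1}^Kw_kd_k.$$

Hoeffding's inequality for martingale differences [6] gives, for every schedule and every $\varepsilon>0$,

$$\mathbb P\{|\varphi_K-\psi_K|\ge\varepsilon\}\le2\exp(-2\varepsilon^2n_K). \tag{11}$$

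In this section $\bar e$ and $\bar d$ are averages over $k=1,\dots,K$. For $r\in(\delta,1)$, the *$r$-machine* is the machine of Corollary 3 with $r$ in place of $a$, run under $P_r$. For it, the event $G_K:=\{d_k\ge r\text{ for all }k_0<k\le K\}$ satisfies

$$\mathbb P(G_K)\ge\exp(-KC(r)-o(K)). \tag{12}$$

### Sparse feedback

Suppose $n_K/K\to\infty$. Then the right-hand side of (11) decays faster than any exponential in $K$.

Take $r\in(a,1)$ and $\varepsilon=(r-a)/2$, and use the $r$-machine. On $G_K$, for large $K$,

$$\psi_K\ge r(1-n_{k_0}/n_K)\ge a+\varepsilon.$$

By (11) and (12), $\mathbb P\{\varphi_K\ge a\}\ge\exp(-KC(r)-o(K))$. Letting $r\downarrow a$ gives $I(\mathcal L,a)\le C(a)$.

Now assume (2), and take any machine, any $P$ and $0<\varepsilon<(a-\delta)/2$. For large $K$ we have $|\psi_K-\bar d|\le\varepsilon$, whatever the data. By Corollary 1 and (11),

$$\mathbb P\{\varphi_K\ge a\}\le2\exp(-KC(a-2\varepsilon))+2\exp(-2\varepsilon^2n_K).$$

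Letting $\varepsilon\downarrow0$ gives $I(\mathcal L,a)\ge C(a)$.

### Periodic feedback

If $w=1$, the number of errors is binomial and the exponent is $D(a\|\delta)$. This equals $I_1(a)$, because $C(r)=D(b(r)\|\delta)$ and $b$ maps $(\delta,1)$ onto itself.

Let $w\ge2$. We may take $\theta'_k=\theta_{wk}$, so that $e'_k=e_{wk}$. Then

$$w\varphi_K=\bar e+(w-1)\bar u,$$

where $\bar u$ is the error frequency on the other $(w-1)K$ steps. Let $\mathcal G$ be the $\sigma$-algebra generated by all $z'_k$ and $\theta'_k$. Given $\mathcal G$, the errors on those other steps are independent, and each of the $w-1$ errors in the $k$th gap has probability $d_k$.

*The exponent is at least $I_w(a)$.* Put $c(r):=(wa-b(r))/(w-1)$. This function is continuous and strictly decreasing, with $c(\delta)>\delta$ and $c(1-)<1$. So there is a unique $r^*\in(\delta,1)$ with $c(r^*)=r^*$, and $c(r)\ge r$ for $r\le r^*$.

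Given $\varepsilon>0$, choose $\delta=r_0<r_1<\dots<r_L=r^*$ such that $C(r_j)-C(r_{j-1})\le\varepsilon$ and $c(r_j)\ne1$ for $j\ge1$. Let $A_0$ be the sure event and, for $j\ge1$, let

$$A_j:=\{\bar d\ge r_j\text{ or }\bar e\ge b(r_j)\}\in\mathcal G.$$

By Corollary 1, $\mathbb P(A_j)\le2\exp(-KC(r_j))$ for all $j$.

Outside $A_j$ we have $\bar d<r_j$, and $\varphi_K\ge a$ forces $\bar u\ge c(r_j)$. This is impossible if $c(r_j)>1$. Otherwise, by Hoeffding's bound for independent variables [6, Theorem 1], its conditional probability given $\mathcal G$ is at most

$$\exp\bigl(-(w-1)KD(c(r_j)\|r_j)\bigr).$$

In the latter case the pair $(r_j,c(r_j))$ is admissible in the definition of $I_w(a)$. In either case, therefore,

$$\mathbb P\bigl(\{\varphi_K\ge a\}\cap(A_{j-1}\setminus A_j)\bigr)\le2\exp(-K(I_w(a)-\varepsilon)).$$

The pair $(r^*,r^*)$ is also admissible, so $\mathbb P(A_L)\le2\exp(-KI_w(a))$. Every outcome lies in $A_L$ or in some $A_{j-1}\setminus A_j$. Hence

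$$\mathbb P\{\varphi_K\ge a\}\le2(L+1)\exp(-K(I_w(a)-\varepsilon)),$$

which proves $I(\mathcal L,a)\ge I_w(a)$.

*The exponent is at most $I_w(a)$.* Take an admissible pair $(r,c)$ and $c'\in(c,1)$. Choose $\varepsilon\in(0,b(r))$ such that

$$b(r)-\varepsilon+(w-1)c'>wa. \tag{13}$$

Use the $r$-machine. On $G_K$ we have $\bar d\ge r(1-k_0/K)$, so Lemma 1 gives

$$\mathbb P\bigl(G_K\cap\{\bar e\le b(r)-\varepsilon\}\bigr)\le\exp\bigl(-KD(b(r)-\varepsilon\|r)+o(K)\bigr).$$

Since $D(b(r)-\varepsilon\|r)>C(r)$, the bound (12) remains true for the event $G'_K:=G_K\cap\{\bar e>b(r)-\varepsilon\}\in\mathcal G$.

Consider the $(w-1)(K-k_0)$ unlabelled steps between $wk_0$ and $wK$. Given $\mathcal G$, on $G'_K$, their number of errors stochastically dominates a binomial variable with success probability $r$. By Cramér's theorem, their error frequency is at least $c'$ with conditional probability at least $\exp(-(w-1)KD(c'\|r)-o(K))$. When this happens and $K$ is large, (13) implies $\varphi_K\ge a$. Thus

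$$I(\mathcal L,a)\le C(r)+(w-1)D(c'\|r).$$

Letting $c'\downarrow c$ and taking the infimum over $(r,c)$ completes the proof of Theorem 2.

It remains to justify the remark that $I_w(a)\to C(a)$. We have $I_w(a)\le C(r^*)$ and $|r^*-a|\le1/w$. Conversely, every admissible pair has $c\ge a$. Hence, for $0<\varepsilon<a-\delta$,

$$I_w(a)\ge\min\{C(a-\varepsilon),\ (w-1)D(a\|a-\varepsilon)\}.$$

## 7 Proof that $1/C(a)$ is the best constant for the longest spell

Choose $\lambda>1$ such that $n_{k+1}\ge\lambda n_k$ for all large $k$. By (11) and the Borel–Cantelli lemma,

$$\varphi_k-\psi_k\to0\quad\text{almost surely.} \tag{14}$$

### Spells cannot be longer

Fix $\varepsilon>0$ and $\delta<a''<a'<a$, and put

$$T(m):=\left\lceil\frac{(1+\varepsilon)\ln m}{C(a'')}\right\rceil\qquad(m\ge2).$$

By Corollary 1, the inequality

$$\frac1{T(m)}\sum_{k=m+1}^{m+T(m)}d_k\ge a'' \tag{15}$$

has probability at most $2m^{-1-\varepsilon}$. Almost surely, it holds for only finitely many $m$.

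Suppose that $m$ is large, $T=T(m)$, and $\{m+1,\dots,m+T\}$ is a spell. Put $Q_k:=n_k(\psi_k-a')$. By (14), $Q_k\ge0$ throughout the spell. Since $d_k-a'=(Q_k-Q_{k-1})/w_k$, summation by parts gives

$$\sum_{k=m+1}^{m+T}(d_k-a')=\frac{Q_{m+T}}{w_{m+T}}+\sum_{k=m+1}^{m+T-1}Q_k\left(\frac1{w_k}-\frac1{w_{k+1}}\right)-\frac{Q_m}{w_{m+1}}.$$

The gaps are non-decreasing in this range, so the right-hand side is at least

$$-\frac{n_m}{w_{m+1}}\ge-\frac1{\lambda-1}.$$

As $T(m)\to\infty$, this implies (15) for large $m$.

Almost surely, therefore, $\{m+1,\dots,m+T(m)\}$ is a spell for only finitely many $m$. Since $T$ is non-decreasing, $R_K-T(K)$ is almost surely bounded above. Letting $\varepsilon\downarrow0$ and $a''\uparrow a$ along a sequence proves the first part of Theorem 3.

### Spells can be this long

Given $\gamma<1/C(a)$, which we may assume positive, choose $r\in(a,1)$ with $\gamma C(r)<1$. Apply Corollary 2 with $r$ in place of $a$ and with

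$$m_{i+1}=m_i+\lceil\gamma\ln m_i\rceil.$$

Its conditions hold if $m_1$ is large enough.

For large $K$, the interval $(K/2,K]$ contains $K^{1-o(1)}$ blocks. Each of them has $\mathbb P(H_i)\ge K^{-\gamma C(r)-o(1)}$. By independence, the probability that none of these events occurs is at most

$$\exp\left(-K^{1-\gamma C(r)-o(1)}\right),$$

which is summable in $K$. So almost surely, for every large $K$, some block $(m_i,m_{i+1}]$ inside $(K/2,K]$ has $d_k\ge r$ throughout.

Within that block,

$$\psi_{m_i+t}\ge r\left(1-\frac{n_{m_i}}{n_{m_i+t}}\right)\ge r(1-\lambda^{-t}).$$

This is at least $(a+r)/2$ once $t$ exceeds a constant $t_0$ depending only on $a$, $r$ and $\lambda$. By (14), for large $K$ the block with its first $t_0$ indices removed is a spell. Hence $R_K\ge\gamma\ln K-O(1)$ for all large $K$, almost surely. This proves the second part of Theorem 3.
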